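\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mypar}[1]{\vspace{0.1in}\noindent{\bf #1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\lb}{\underline\zeta}

\title{An asymptotically exact bound on the error exponent for hidden two-state processes with random durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\mypar{Abstract}
We consider Neyman-Pearson detection, in Gaussian noise of variance $\sigma^2$, of a signal that alternates between two levels and holds each for a random, bounded time. Bajovi\'c, He, Stankovi\'c, Vukobratovi\'c and Stankovi\'c gave a lower bound on the error exponent of this problem. We derive a new lower bound, in the form of a convex program, which is strictly larger for all values of the parameters. We prove that it is within $O(\min\{\sigma,\sigma^{-4}\})$ of the true exponent, whereas the error of the earlier bound diverges as $\sigma\to0$. This determines the high-SNR exponent in closed form up to a vanishing term. The formula contains a constant caused by shifts of the least energetic signal pattern, which we compute from a max-plus recursion. The bound also shows that the model has no detectability threshold.

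\mypar{Keywords} Random duration model, hidden semi-Markov process, error exponent, method of types, max-plus recursion, Lyapunov exponent.

\section{Introduction}

This paper concerns the rate at which the probability of missing a switching signal decays with the number of noisy samples. The signal alternates between two known levels, and the time spent at each level is drawn afresh from a distribution with finite support. The problem was posed in~\cite{BHSVS}, motivated by the detection of multi-state appliances in smart meter data. Its error exponent $\zeta$ is, up to sign, the Lyapunov exponent of a product of random matrices. Such exponents rarely have closed forms, so one looks for tractable bounds of known accuracy.

The closest works are~\cite{Leong}, \cite{AL}, \cite{BMV} and~\cite{BHSVS}. Reference~\cite{Leong} evaluates the exponent of a two-state Markov chain numerically. Reference~\cite{AL} treats random walks on graphs, and obtains a lower bound by replacing the noise sums along different paths with independent variables. Reference~\cite{BMV} extends this bound to unequal signal-to-noise ratios (SNR) and expresses it as a convex program over types. Reference~\cite[Theorem~8]{BHSVS} applies the method to random durations, and we know of no later improvement for this model. On the basis of simulations, it suggests that the bound may be exact, and that a signal with lower level zero is undetectable below a critical SNR.

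\mypar{Contributions}
We give a lower bound on $\zeta$ that strictly improves that of~\cite{BHSVS} at every SNR (Theorem~\ref{thm-main}). It uses two kinds of dependence between the noise sums. First, all of them contain a multiple of the sample mean of the noise. Removing this common part is an elementary step, in the spirit of constrained annealing~\cite{Morita}. Second, state sequences that rarely visit the upper level overlap heavily, which limits the largest noise sum among them. We compute this limit with its sharp leading constant. We then prove matching upper bounds on $\zeta$ at both ends of the SNR range (Theorem~\ref{thm-tight}).

The mechanism at high SNR is the balance between domain walls and random fields identified by Imry and Ma~\cite{IM}. For the random field Ising chain, which has two competing ground states, the corresponding asymptotics are proved in~\cite{GG} and~\cite{Collin}. Here the number of competing patterns is arbitrary. We handle them with a potential function built from uniform spacings. This choice is suggested by the known product-form invariant laws of reflected Brownian motions~\cite{HW} and periodic polymers~\cite{CGS}, although no result of these papers is needed in our proofs.

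\mypar{Paper outline}
Sections~\ref{sec-setup} and~\ref{sec-prelim} contain the model and the preliminaries. Section~\ref{sec-rec} introduces the max-plus recursion. The two theorems are stated in Section~\ref{sec-main} and proved in Sections~\ref{sec-proof1} and~\ref{sec-proof2}. Section~\ref{sec-concl} concludes, and the Appendix proves the lemmas.

\mypar{Notation}
We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a nonnegative vector $\nu$, $|\nu|$ is the sum of its entries. The vector of ones is $\mathbf 1$, $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard Gaussian variable independent of everything else. Logarithms are natural. Constants $C$ may change from line to line and do not depend on $\sigma$ or on time.

\section{Problem setup}\label{sec-setup}

\mypar{Random duration model}
The state sequence $S_1,S_2,\ldots\in\{1,2\}$ starts in state $1$ and consists of alternating runs, called phases. Their durations are independent, and a state-$m$ phase has duration $d\in\{1,\ldots,\Delta_m\}$ with probability $p_{md}>0$. We assume $\Delta_1\ge2$ and $\Delta_2\ge1$. This includes every non-deterministic case of the setting $\Delta_1=\Delta_2$ analyzed in~\cite{BHSVS}. Throughout,
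\[
\Delta=\Delta_1,\qquad n=\Delta+1,\qquad \kappa=\Delta/\sqrt{2\pi}.
\]

\mypar{Hypothesis testing problem}
Let $\mu_2>\mu_1\ge0$. Under $\mathcal H_0$ the samples $X_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. Under $\mathcal H_1$, given the states, they are independent with $X_k\sim\mathcal N(\mu_{S_k},\sigma^2)$. Put
\[
Z_k=\frac{X_k}{\sigma},\qquad a=\frac{\mu_1}{\sigma},\qquad \beta=\frac{\mu_2-\mu_1}{\sigma},\qquad c=a\beta+\frac{\beta^2}{2}=\frac{\mu_2^2-\mu_1^2}{2\sigma^2}.
\]
All probabilities and expectations involving the samples are taken under $\mathcal H_0$, so the $Z_k$ are i.i.d.\ standard Gaussian.

\mypar{Likelihood ratio and Neyman-Pearson error exponent}
Let $P(s^t)$ be the probability of the state sequence $s^t=(s_1,\ldots,s_t)$. We call $s^t$ feasible if $P(s^t)>0$, and write $\mathcal T_2(s^t)=\{k\le t:s_k=2\}$. The likelihood ratio is
\begin{equation}\label{eq-L}
L_t=e^{a\sum_{k\le t}Z_k-ta^2/2}\sum_{s^t}P(s^t)\exp\sum_{k\in\mathcal T_2(s^t)}(\beta Z_k-c).
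\end{equation}
The error exponent $\zeta$ is the exponential decay rate of the smallest miss probability at a fixed false alarm level in $(0,1)$. By~\cite[Lemma~7]{BHSVS} and the generalized Chernoff-Stein lemma~\cite[Lemma~1]{AL},
\begin{equation}\label{eq-zeta}
\zeta=-\lim_{t\to\infty}\frac1t\E\log L_t=-\lim_{t\to\infty}\frac1t\log L_t\quad\text{almost surely}.
\end{equation}

\section{Preliminaries}\label{sec-prelim}

\subsection{Sequence types}

As in~\cite{BHSVS}, the type of a feasible $s^t$ is the array $V=(V_{md})$, where $tV_{md}$ counts its state-$m$ phases of length $d$. The last phase is counted with its observed length. For a nonnegative array $\nu=(\nu_1,\nu_2)$ define
\[
H(\nu)=-\sum_{m,d}\nu_{md}\log\frac{\nu_{md}}{|\nu_m|},\qquad
D(\nu)=\sum_{m,d}\nu_{md}\log\frac{\nu_{md}}{|\nu_m|p_{md}},\qquad
\theta(\nu)=\sum_d d\,\nu_{2d},
\]
where zero entries contribute zero. Thus $\theta$ is the fraction of time in state $2$. The functions $H$ and $D$ are continuous and nonnegative. By the log-sum inequality, $H$ is concave and $D$ is convex.

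There are at most $(t+1)^{\Delta_1+\Delta_2}$ types at time $t$. As $t\to\infty$, their limit points lie in
\[
\mathcal V=\Big\{\nu\ge0:\ |\nu_1|=|\nu_2|,\ \sum_{m,d}d\,\nu_{md}=1\Big\}.
\]
A sequence is determined by its two lists of durations, so a type class is counted by a product of two multinomial coefficients. In $P(s^t)$, each phase but the last contributes a factor $p_{md}$, and the last contributes at most $1$. Hence, with $p_{\min}=\min_{m,d}p_{md}$,
\begin{equation}\label{eq-types}
\#\{s^t\text{ of type }V\}\le e^{tH(V)},\qquad P(s^t)\le p_{\min}^{-1}e^{-t(H(V)+D(V))}.
\end{equation}

Two points of $\mathcal V$ are important. The typical type is $\nu^\star=(p_1,p_2)/\sum_{m,d}d\,p_{md}$. It has $D(\nu^\star)=0$, $H(\nu^\star)>0$ and $\theta^\star:=\theta(\nu^\star)>1/n$. The long-run mean of the signal is
\[
\bar\mu=\mu_1+\theta^\star(\mu_2-\mu_1),\qquad\text{and we put}\quad \bar a=\bar\mu/\sigma .
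\]
The least energetic type $\nu^\circ$ has $\nu^\circ_{1\Delta}=\nu^\circ_{21}=1/n$ and all other entries zero. It describes the pattern that visits state $2$ once in every $n$ samples. Set
\[
B=D(\nu^\circ)=\frac1n\log\frac1{p_{1\Delta}p_{21}},\qquad
\zeta^\circ=\frac{a^2}2+\frac cn+B=\frac{\Delta\mu_1^2+\mu_2^2}{2n\sigma^2}+B.
\]

\begin{lemma}\label{lem-geom}
There is $C=C(p_1,p_2)>0$ such that, for every $\nu\in\mathcal V$ and $\theta=\theta(\nu)$,
\[
\frac1n\le\theta\le\frac{\Delta_2}{\Delta_2+1},\qquad D(\nu)\ge B-C\sqrt{\theta-1/n},\qquad D(\nu)\ge\frac{(\theta-\theta^\star)^2}{C}.
\]
\end{lemma}

\subsection{The known lower bound}

After scaling its variable $\xi$ by $\sigma$, \cite[Theorem~8]{BHSVS} reads $\zeta\ge\zeta_0$, where
\begin{equation}\label{eq-old}
\zeta_0=\min_{\substack{\nu\in\mathcal V,\ \xi\in\mathbb R\\ \xi^2/(2\theta)\le H(\nu)}}G_0(\nu,\xi),\qquad
G_0(\nu,\xi)=D(\nu)+\frac{a^2}2+c\theta-\beta\xi+\frac{\xi^2}{2\theta},
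\end{equation}
and $\theta=\theta(\nu)$. Here $H$ and $D$ are measured per sample, as in~\cite{BMV}.\footnote{In the arXiv version of~\cite{BHSVS}, $H$ and $D$ are printed per phase, without the factor $|\nu_m|$ that the counting argument produces. This factor is necessary. Take $\Delta_1=\Delta_2=2$, $\mu_1=0$, $p_{12}=p_{21}=e^{-c/100}$, and let $c\to\infty$. Let $x$ and $y$ be the proportions of long state-$1$ phases and of short state-$2$ phases. The per-phase objective is at least $c[\theta+(x+y)/100]-O(\sqrt c)$, with $\theta=(2-y)/(3+x-y)$. Both partial derivatives of $\theta$ are at most $-1/16$, so the minimum is at least $c(1/3+1/50)-O(\sqrt c)$. But~\eqref{eq-high-upper} below gives $\zeta\le\zeta^\circ=c(1/3+1/150)$.}

\section{Max-plus recursion for the noise sums and its Lyapunov exponent}\label{sec-rec}

To bound the noise that a sequence can collect in state $2$, we charge a price $K>0$ for each sample spent there. For a set of gaps $\mathcal G$ with $n\in\mathcal G\subseteq\{1,\ldots,n\}$, let $y_k=0$ for $-\Delta\le k\le0$, and
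\begin{equation}\label{eq-rec}
y_k=Z_k-K+\max_{d\in\mathcal G}y_{k-d}\quad(k\ge1),\qquad M_t=\max_{t-\Delta\le k\le t}y_k .
\end{equation}
For $t\ge n$, $M_t$ is the maximum of $\sum_{l=1}^N(Z_{k_l}-K)$ over all chains $k_0<\cdots<k_N$ with gaps in $\mathcal G$ such that $-\Delta\le k_0\le0<k_1$ and $t-\Delta\le k_N\le t$.

\begin{lemma}\label{lem-rec}
Let $J\ge1$ be an integer.
\begin{enumerate}
\item If $\mathcal G=\{1,\ldots,n\}$ and $K>\kappa$, then
$\displaystyle \E M_{Jn}\le-JK+\frac{J\Delta+K^2}{K-\kappa}$.
\item If $\mathcal G=\{n-1,n\}$ and $K>0$, then
$\displaystyle \E M_{Jn}\ge-(J+1)K+\frac{(J-1)\Delta}{K+2\sqrt\pi\,n\Delta}$.
\end{enumerate}
\end{lemma}

For large $K$, both recursions therefore grow by $-K+\Delta/K+O(K^{-2})$ per $n$ samples.

\mypar{Proof intuition}
When $K$ is large, a good chain uses few points, so it follows one residue class modulo $n$ for a long time. A change of class costs order $K$, and noise fluctuations repay this after order $K^2$ periods. This suggests a gain of order $1/K$ per period. To find the constant, we track a potential that increases at a fixed rate under Gaussian noise.

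Index the coordinates of $\mathbb R^n$ by $0,\ldots,\Delta$. Let $U_0=0$, and let $U_1\le\cdots\le U_\Delta$ be the ordered values of $\Delta$ independent uniform points of $[0,K]$. For $b\in\mathbb R^n$ define
\[
\Psi(b)=\E\max_{0\le i\le\Delta}(b_i+U_i),\qquad g_i(b)=b_i-b_{i+1}\ \ (i<\Delta),\qquad g_\Delta(b)=b_\Delta-b_0+K .
\]

\begin{lemma}\label{lem-Psi}
For every $b\in\mathbb R^n$ and a standard Gaussian vector $z\in\mathbb R^n$,
\[
\frac\Delta K\Big(1-\sqrt\pi\sum_{i=0}^{\Delta}\E\big(g_i(b)+\sqrt2Z\big)^-\Big)\le\E\Psi(b+z)-\Psi(b)\le\frac\Delta K .
\]
\end{lemma}

The Appendix proves Lemma~\ref{lem-Psi} and then deduces Lemma~\ref{lem-rec}.

\section{Main result}\label{sec-main}

For $\theta\ge1/n$ let
\begin{equation}\label{eq-w}
w(\theta)=\inf_{K>\kappa}\Big\{K\Big(\theta-\frac1n\Big)+\frac{\Delta}{n(K-\kappa)}\Big\}
=2\sqrt{\frac\Delta n\Big(\theta-\frac1n\Big)}+\kappa\Big(\theta-\frac1n\Big).
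\end{equation}

\begin{theorem}\label{thm-main}
For all values of the parameters, $\zeta_0<\lb\le\zeta$, where $\lb$ is the value of the problem
\begin{equation}\label{eq-new}
\begin{array}{ll}
\mathrm{minimize}&\displaystyle G(\nu,\xi)=D(\nu)+\frac{(a+\beta\theta)^2}{2}+\frac{(\xi-\beta v)^2}{2v}\\[2mm]
\mathrm{subject\ to}&\displaystyle \frac{\xi^2}{2v}\le H(\nu),\qquad \xi\le w(\theta),\\[2mm]
&\theta=\theta(\nu),\quad v=\theta(1-\theta),\quad \nu\in\mathcal V,\quad\xi\in\mathbb R .
\end{array}
\end{equation}
\end{theorem}

The second theorem measures the distance of both bounds from the true exponent.

\begin{theorem}\label{thm-tight}
Fix $p_1,p_2,\mu_1,\mu_2$, and let $\rho=(\mu_2-\mu_1)/(\mu_2+\mu_1)$. There is a constant $C$ such that
\begin{equation}\label{eq-gap}
0\le\zeta-\lb\le C\min\{\sigma,\sigma^{-4}\}\qquad\text{for all }\sigma>0 .
\end{equation}
Moreover,
\begin{align}
\zeta&=\frac{1}{\Delta+1}\left(\frac{\Delta\mu_1^2+\mu_2^2}{2\sigma^2}+\log\frac1{p_{1\Delta}p_{21}}-2\Delta\rho\right)+O(\sigma)&&\text{as }\sigma\to0,\label{eq-high}\\
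\zeta&=\frac{\bar\mu^2}{2\sigma^2}+O(\sigma^{-4})&&\text{as }\sigma\to\infty.\label{eq-low}
\end{align}
In contrast, the bound~\eqref{eq-old} satisfies
\begin{equation}\label{eq-oldgap}
\liminf_{\sigma\to0}\frac{\zeta-\zeta_0}{\log(1/\sigma)}\ge2\rho,\qquad
\limsup_{\sigma\to\infty}\frac{\zeta_0}{\zeta}\le1-\Big(1-\frac{\mu_1}{\bar\mu}\Big)^2<1 .
\end{equation}
\end{theorem}

\mypar{Guaranteed error exponent}
Keeping only the middle term of $G$ and using $\theta\ge1/n$ gives
\begin{equation}\label{eq-guar}
\zeta\ge\frac1{2\sigma^2}\Big(\frac{\Delta\mu_1+\mu_2}{\Delta+1}\Big)^2 .
\end{equation}
This exceeds the guaranteed exponent $\mu_1^2/(2\sigma^2)$ of~\cite{BHSVS}. It can also be seen directly, by thresholding the sample mean.

\mypar{Special case $\mu_1=0$ and detectability}
When $\mu_1=0$, the bound $\zeta_0$ vanishes for large $\sigma$, but~\eqref{eq-guar} stays positive. The threshold found in~\cite{BHSVS} is thus a feature of that bound only. Consider the example simulated there, with $\Delta_1=\Delta_2=2$, uniform durations, $\mu_1=0$ and $\mu_2=1$. At the reported threshold $\sigma=0.4247$, inequality~\eqref{eq-guar} gives $\zeta>0.3$. For the same example, Theorem~\ref{thm-tight} gives
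\[
\zeta=\frac1{6\sigma^2}+\frac23\log2-\frac43+O(\sigma)\quad(\sigma\to0),\qquad
\zeta=\frac1{8\sigma^2}+O(\sigma^{-4})\quad(\sigma\to\infty).
\]

\subsection{Reformulation of~\eqref{eq-new}}

Expanding the squares yields
\begin{equation}\label{eq-G}
G(\nu,\xi)=D(\nu)+\frac{a^2}2+c\theta-\beta\xi+\frac{\xi^2}{2v}=G_0(\nu,\xi)+\frac{\xi^2}{2(1-\theta)} .
\end{equation}
The function $\xi^2/v=\xi^2/\theta+\xi^2/(1-\theta)$ is jointly convex, and $H$ and $w$ are concave. Hence~\eqref{eq-new} is a convex program. Its feasible set is compact, and $v$ is bounded away from zero on $\mathcal V$ by Lemma~\ref{lem-geom}, so the minimum is attained. For fixed $\nu$, the optimal $\xi$ is $\min\{\beta v,\bar\xi(\nu)\}$, where
\[
\bar\xi(\nu)=\min\big\{\sqrt{2vH(\nu)},\,w(\theta)\big\}.
\]

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof1}

\mypar{Removing the sample mean}
By~\eqref{eq-zeta}, we may restrict $t$ to multiples of $n$. Let $\bar Z_t=t^{-1}\sum_{k\le t}Z_k$. For $s^t$ of type $V$, and for $\gamma\ge0$, put
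\[
W(s^t)=\frac1t\sum_{k\in\mathcal T_2(s^t)}Z_k-\theta(V)\bar Z_t,\qquad
R_t(V,\gamma)=\sum_{s^t\text{ of type }V}e^{t\gamma W(s^t)} .
\]
The variable $W(s^t)$ is centered Gaussian with variance $v(V)/t$, where $v(V)=\theta(V)(1-\theta(V))$. From~\eqref{eq-L} and~\eqref{eq-types},
\begin{equation}\label{eq-sumV}
L_t\le p_{\min}^{-1}\sum_V e^{t[(a+\beta\theta(V))\bar Z_t-a^2/2-c\theta(V)-H(V)-D(V)]}R_t(V,\beta).
\end{equation}

\mypar{Almost sure estimates}
With probability one, $\bar Z_t\to0$ and the following two statements hold. First, for every rational $\gamma\ge0$, all sufficiently large $t$ and all types $V$,
\begin{equation}\label{eq-R}
\frac1t\log R_t(V,\gamma)\le H(V)+\frac{\gamma^2v(V)}2+t^{-1/2}.
\end{equation}
Indeed, by~\eqref{eq-types} and Markov's inequality, this fails for a given $V$ with probability at most $e^{-\sqrt t}$. There are polynomially many types, so the Borel-Cantelli lemma applies.

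Second, for every rational $K>\kappa$,
\begin{equation}\label{eq-M}
\limsup_{t\to\infty}\frac1t\max_{s^t\text{ feasible}}\ \sum_{k\in\mathcal T_2(s^t)}(Z_k-K)\le-\frac Kn+\frac\Delta{n(K-\kappa)} .
\end{equation}
To see this, note that state-$1$ phases last at most $\Delta$ samples, so the maximum is at most $M_t$ for $\mathcal G=\{1,\ldots,n\}$. The variable $M_t$ is a $\sqrt t$-Lipschitz function of $(Z_1,\ldots,Z_t)$. Gaussian concentration~\cite{BLM} therefore gives $\mathbb P(M_t>\E M_t+t^{3/4})\le e^{-\sqrt t/2}$. Part 1 of Lemma~\ref{lem-rec} and the Borel-Cantelli lemma yield~\eqref{eq-M}.

\mypar{The dominant type}
Fix an outcome for which these statements and~\eqref{eq-zeta} hold. Let $V_t$ give the largest term in~\eqref{eq-sumV}, and pass to a subsequence along which $V_t\to\nu\in\mathcal V$. Write $\theta=\theta(\nu)$ and $v=\theta(1-\theta)$. Let $W_t$ be the largest value of $W(s^t)$ among sequences of type $V_t$.

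Since $e^{t\gamma W_t}\le R_t(V_t,\gamma)$, inequality~\eqref{eq-R} gives
\[
\limsup W_t\le\inf_{\gamma>0}\Big\{\frac{H(\nu)}\gamma+\frac{\gamma v}2\Big\}=\sqrt{2vH(\nu)} .
\]
By~\eqref{eq-M} and~\eqref{eq-w}, also $\limsup W_t\le w(\theta)$. Thus $\limsup W_t\le\bar\xi(\nu)$.

For $0\le\gamma\le\beta$ we have $R_t(V_t,\beta)\le e^{t(\beta-\gamma)W_t}R_t(V_t,\gamma)$. Inserting this and~\eqref{eq-R} into~\eqref{eq-sumV}, we obtain
\[
\zeta\ge D(\nu)+\frac{a^2}2+c\theta-\frac{\gamma^2v}2-(\beta-\gamma)\bar\xi(\nu)
\]
for rational $\gamma\in[0,\beta]$, and by continuity for all $\gamma\in[0,\beta]$. Choose $\xi=\min\{\beta v,\bar\xi(\nu)\}$ and $\gamma=\xi/v$. Then $(\beta-\gamma)\bar\xi(\nu)=(\beta-\gamma)\xi$, so the right side equals $G(\nu,\xi)$ by~\eqref{eq-G}. The pair $(\nu,\xi)$ is feasible for~\eqref{eq-new}, and hence $\zeta\ge\lb$.

\mypar{Strict improvement}
Let $(\nu,\xi)$ now be a minimizer of~\eqref{eq-new}. Since $v\le\theta$, it is feasible for~\eqref{eq-old}. By~\eqref{eq-G}, it suffices to show that $\xi\ne0$.

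Suppose that $\xi=0$, and put $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu^\star$. Then
\[
H(\nu_\epsilon)\ge\epsilon H(\nu^\star),\qquad \theta(\nu_\epsilon)-1/n\ge\epsilon(\theta^\star-1/n),\qquad D(\nu_\epsilon)\le D(\nu).
\]
Hence $(\nu_\epsilon,h\sqrt\epsilon)$ is feasible for some $h>0$ independent of $\epsilon$. Its objective value is at most $G(\nu,0)-\beta h\sqrt\epsilon+O(\epsilon)$, which contradicts minimality for small $\epsilon$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm-tight}}\label{sec-proof2}

We use repeatedly that $\beta$ and $\bar a$ are proportional to $\sigma^{-1}$, that $c$ is proportional to $\sigma^{-2}$, and that $\beta^2/c=2\rho$.

\mypar{Lower bound at high SNR}
Let $(\nu,\xi)$ be feasible for~\eqref{eq-new} and let $\delta=\theta-1/n$. By~\eqref{eq-G}, Lemma~\ref{lem-geom} and the constraint $\xi\le w(\theta)$,
\[
G(\nu,\xi)\ge\zeta^\circ+(c-\kappa\beta)\delta-\big(2\beta\sqrt{\Delta/n}+C\big)\sqrt\delta .
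\]
For small $\sigma$ we have $c>\kappa\beta$, and minimizing over $\delta$ gives
\begin{equation}\label{eq-high-lower}
\lb\ge\zeta^\circ-\frac{(2\beta\sqrt{\Delta/n}+C)^2}{4(c-\kappa\beta)}=\zeta^\circ-\frac{2\Delta\rho}n+O(\sigma).
\end{equation}

\mypar{Upper bound at high SNR}
We keep a single term of~\eqref{eq-L}, chosen according to the noise. Put
\[
\ell=\log\frac1{p_{21}}+n\log\frac1{p_{1,\Delta-1}},\qquad K=\frac{c+\ell}{\beta},\qquad t=(J+1)n+1 .
\]
Run~\eqref{eq-rec} with $\mathcal G=\{n-1,n\}$ on the shifted noise $(Z_{k+n+1})_{k\ge1}$, and take a chain attaining $M_{Jn}$. In the original time it is a chain $k_0<\cdots<k_N$ with $2\le k_0\le n+1$ and $t-\Delta\le k_N\le t$.

Since $\Delta\ge2$ and $k_0$ is a sum of twos and threes, some feasible sequence of length $k_0$ ends with a state-$2$ phase of length one. Extend it to $s^t$ by using state $2$ exactly at the times $k_1,\ldots,k_N$.

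Let $N'$ be the number of gaps equal to $n-1$. From $nN-N'=k_N-k_0$ we get $N'=n(N-J)+O(1)$. We also have $N-N'\le(k_N-k_0)/n\le J+1$. Here $O(1)$ is bounded uniformly in $J$ and in the noise. Therefore
\begin{align*}
\log P(s^t)&\ge N\log p_{21}+(N-N')\log p_{1\Delta}+N'\log p_{1,\Delta-1}-O(1)\\
&\ge-JnB-(N-J)\ell-O(1).
\end{align*}
The chain contributes $\sum_{l\ge1}(\beta Z_{k_l}-c)=\beta M_{Jn}+N\ell$ to the last exponent in~\eqref{eq-L}. The initial segment contributes at least $-\sum_{k\le n+1}(\beta|Z_k|+c)$. It follows that
\[
\E\log L_t\ge-ta^2/2-JnB+J\ell+\beta\,\E M_{Jn}-O(1).
\]
Letting $J\to\infty$ and using part 2 of Lemma~\ref{lem-rec}, we find that, for every $\sigma$,
\begin{equation}\label{eq-high-upper}
\zeta\le\zeta^\circ-\frac\Delta n\cdot\frac{\beta^2}{c+\ell+2\sqrt\pi\,n\Delta\beta}.
\end{equation}
The right side is $\zeta^\circ-2\Delta\rho/n+O(\sigma)$. Together with~\eqref{eq-high-lower} and Theorem~\ref{thm-main}, this proves~\eqref{eq-high} and shows that $\zeta-\lb=O(\sigma)$ as $\sigma\to0$.

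\mypar{Low SNR}
With $x=\theta-\theta^\star$, Lemma~\ref{lem-geom} gives
\[
G(\nu,\xi)\ge\frac{x^2}C+\frac{(\bar a+\beta x)^2}2\ge\frac{\bar a^2}2+\frac{x^2}{C}+\bar a\beta x\ge\frac{\bar a^2}2-\frac{C\bar a^2\beta^2}4 .
\]
The matching estimate is proved in the Appendix.

\begin{lemma}\label{lem-low}
There is $\tau=\tau(p_1,p_2)$ such that $\zeta\le\bar a^2/2+2\tau\beta^2(\beta^2+2\bar a\beta)$ for every $\sigma$.
\end{lemma}

These two bounds prove~\eqref{eq-low} and give $\zeta-\lb\le C\sigma^{-4}$ for all $\sigma$. Combined with the estimate for small $\sigma$, this proves~\eqref{eq-gap}.

\mypar{Error of the known bound}
For small $\sigma$, let $\delta=(\beta/c)^2\log(1/\sigma)$. Take $\nu\in\mathcal V$ with nonzero entries
\[
\nu_{21}=1/n+\delta,\qquad\nu_{1,\Delta-1}=n\delta,\qquad\nu_{1\Delta}=1/n-\Delta\delta .
\]
Then $\theta=1/n+\delta$ and $H(\nu)\ge n\delta\log(1/(n^2\delta))$. Hence $\xi=[2\delta\log(1/(n^2\delta))]^{1/2}$ is feasible in~\eqref{eq-old}. As $\sigma\to0$ we have $D(\nu)\to B$ and $\xi\to0$, while
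\[
c\delta=2\rho\log(1/\sigma),\qquad\beta\xi=(4\rho+o(1))\log(1/\sigma).
\]
Thus $\zeta_0\le\zeta^\circ-(2\rho-o(1))\log(1/\sigma)$. With~\eqref{eq-high}, this gives the first part of~\eqref{eq-oldgap}.

For large $\sigma$, the point $(\nu^\star,\beta\theta^\star)$ is feasible in~\eqref{eq-old}, and its value is $[\bar\mu^2-(\bar\mu-\mu_1)^2]/(2\sigma^2)$. With~\eqref{eq-low}, this gives the second part. \hfill$\blacksquare$

\section{Conclusion}\label{sec-concl}

We obtained a convex lower bound on the error exponent of the two-state random duration model that strictly improves the known bound. Its absolute error vanishes at high SNR, and its relative error vanishes at low SNR. At low SNR the exponent is governed by the mean of the signal. At high SNR it is governed by the least energetic pattern and its shifts, and up to $O(\sigma)$ only two of the duration probabilities enter. The constants in our error estimates depend on the signal parameters. We have not determined the exponent exactly at intermediate SNR.

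\section*{Appendix}

\mypar{Proof of Lemma~\ref{lem-geom}}
Let $\delta=\theta-1/n$. Since $|\nu_1|=|\nu_2|$,
\[
n\delta=\Delta\theta-(1-\theta)=\Delta\sum_d(d-1)\nu_{2d}+\sum_d(\Delta-d)\nu_{1d}\ge0 .
\]
Also $\theta\le\Delta_2|\nu_2|=\Delta_2|\nu_1|\le\Delta_2(1-\theta)$. This proves the first claim.

The displayed identity shows that all entries other than $\nu_{1\Delta}$ and $\nu_{21}$ are at most $n\delta$. The relations $\theta=\sum_dd\,\nu_{2d}$ and $|\nu_1|=|\nu_2|$ then give $\|\nu-\nu^\circ\|\le C\delta$. The function $x\log x$ is H\"older continuous of order $1/2$ on $[0,1]$, and so $D$ has the same property on $\mathcal V$. The second claim follows.

Finally, $|\nu_m|\ge1/(\Delta_1+\Delta_2)$, so Pinsker's inequality gives $D(\nu)\ge C^{-1}\sum_m\|\nu_m/|\nu_m|-p_m\|^2$. If $d_m\ge1$ denotes the mean of the distribution $\nu_m/|\nu_m|$, then $\theta=d_2/(d_1+d_2)$. This is a Lipschitz function of the two distributions, and it equals $\theta^\star$ at $(p_1,p_2)$. The third claim follows. \hfill$\blacksquare$

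\mypar{Proof of Lemma~\ref{lem-Psi}}
Indices in this proof are taken modulo $n$. For $\epsilon>0$ let
\[
f(x)=\epsilon\log\sum_ie^{x_i/\epsilon},\qquad\Psi_\epsilon(b)=\E f(b+U).
\]
Then $0\le\Psi_\epsilon-\Psi\le\epsilon\log n$. The derivatives $\partial_jf$ are nonnegative, sum to one, and are unchanged by shifts along $\mathbf 1$.

\emph{Step 1: The Laplacian of $\Psi_\epsilon$.}
The vector $U$ is uniform on the simplex $\{0=u_0\le u_1\le\cdots\le u_\Delta\le K\}$. Its faces are $F_i=\{u_i=u_{i+1}\}$ for $i<\Delta$, and $F_\Delta=\{u_\Delta=K\}$. Let $A_{ij}$ be the average of $\partial_jf(b+u)$ over $u\in F_i$. We claim that
\begin{equation}\label{eq-ibp}
\partial_i\partial_j\Psi_\epsilon(b)=\frac\Delta K(A_{ij}-A_{i-1,j}).
\end{equation}
For $i\ge1$, integrate over $u_i$ first. The two endpoints lie on $F_i$ and $F_{i-1}$. The density $\Delta!/K^\Delta$ of the simplex is $\Delta/K$ times the density $(\Delta-1)!/K^{\Delta-1}$ of a face in the remaining coordinates, which gives~\eqref{eq-ibp}. The case $i=0$ follows because each side of~\eqref{eq-ibp} sums to zero over $i$.

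Put $\Sigma_k=\sum_iA_{i,i+k}$, so that $\sum_k\Sigma_k=n$. By~\eqref{eq-ibp},
\[
\sum_i\partial_i\partial_{i+k}\Psi_\epsilon=\frac\Delta K(\Sigma_k-\Sigma_{k+1}).
\]
The left side is unchanged when $k$ is replaced by $-k$. Hence $\Sigma_k+\Sigma_{1-k}=\Sigma_{k+1}+\Sigma_{-k}$, which says that $\Sigma_k+\Sigma_{1-k}$ does not depend on $k$. Summing over $k$ shows that its value is $2$. In particular $\Sigma_0+\Sigma_1=2$, and the case $k=0$ gives
\begin{equation}\label{eq-lap}
\frac12\sum_i\partial_i^2\Psi_\epsilon(b)=\frac\Delta K\big(1-\Sigma_1(b)\big).
\end{equation}
On $F_i$, coordinate $i$ of $b+u$ minus coordinate $i+1$ equals $g_i(b)$. Therefore
\[
0\le\Sigma_1(b)\le\sum_i\min\{1,e^{-g_i(b)/\epsilon}\}.
\]

\emph{Step 2: Adding the noise.}
By the heat equation and~\eqref{eq-lap},
\[
\E\Psi_\epsilon(b+z)-\Psi_\epsilon(b)=\frac\Delta K\int_0^1\big(1-\E\Sigma_1(b+\sqrt s\,z)\big)\,ds .
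\]
Letting $\epsilon\to0$ gives the upper bound in the lemma. By dominated convergence, it also gives the lower bound $\frac\Delta K(1-\sum_iQ(g_i(b)))$, where
\[
Q(g)=\int_0^1\mathbb P(g+\sqrt{2s}\,Z\le0)\,ds .
\]
It remains to show that $Q(g)\le\sqrt\pi\,\E(g+\sqrt2Z)^-$. For $g\le0$, the right side is at least $\sqrt\pi\,\E(\sqrt2Z)^-=1$. For $g>0$, we have $\frac{d}{ds}\E(g+\sqrt{2s}Z)^-=e^{-g^2/(4s)}/\sqrt{4\pi s}$. Using $\mathbb P(Z\ge x)\le\frac12e^{-x^2/2}$ for $x\ge0$, we conclude that
\[
Q(g)\le\int_0^1\frac{e^{-g^2/(4s)}}{2}\,ds\le\int_0^1\frac{e^{-g^2/(4s)}}{2\sqrt s}\,ds=\sqrt\pi\,\E(g+\sqrt2Z)^- .
\]
\hfill$\blacksquare$

\mypar{Proof of Lemma~\ref{lem-rec}}
The function $\Psi$ is convex and nondecreasing in each coordinate. It satisfies $\Psi(b+x\mathbf 1)=\Psi(b)+x$ and $\max_ib_i\le\Psi(b)\le\max_ib_i+K$.

Write the recursion as $y_k=y_{k-n}+Z_k-K+r_k$, where $r_k\ge0$ because $n\in\mathcal G$. Let $b^j$, $z^j$ and $r^j$ be the vectors whose coordinate $i$ is $y_k$, $Z_k$ and $r_k$, respectively, at $k=jn-\Delta+i$. Then $b^0=0$, $M_{jn}=\max_ib^j_i$, and
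\begin{equation}\label{eq-block}
b^{j+1}=b^j+z^{j+1}-K\mathbf 1+r^{j+1}.
\end{equation}
Put $\psi_j=\E\Psi(b^j)+jK$, so that $0\le\psi_0\le K$. Summing~\eqref{eq-block} shows that, for every $i$,
\begin{equation}\label{eq-push}
\sum_{j=1}^J\E r^j_i=\E b^J_i+JK\le\psi_J .
\end{equation}
In both parts, we bound the error terms by the $r_i^j$, and hence by $\psi_J$ itself.

\emph{Part 1.}
Abbreviate $b=b^j$, $b'=b^{j+1}$ and $z=z^{j+1}$. Define
\[
\bar b_i=\max_{l\ge i}b_l,\qquad e_0=0,\qquad e_i=\Big(\max_{l<i}b'_l-\bar b_i\Big)^+\quad(i\ge1).
\]
The recursion reads $b'_i+K=\bar b_i+z_i+e_i$. Thus $e_i\le r_i^{j+1}$, and $e_i$ is independent of $z_i$. Since $U_i$ is nondecreasing in $i$, we also have $\Psi(\bar b)=\Psi(b)$.

Take $U$ independent of the noise, and let $I$ maximize $b'_i+U_i$. If $e_I>0$, then $b'_I=z_I-K+b'_l$ for some $l<I$. By maximality, $b'_I+U_I\ge b'_l+U_l\ge b'_l$, and so $z_I\ge K-U_I$. In all cases, therefore,
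\[
\max_i(b'_i+U_i)+K\le\max_i(\bar b_i+z_i+U_i)+\sum_{i=1}^\Delta e_i\,1_{\{z_i\ge K-U_i\}} .
\]
Let $q_i=\mathbb P(K-U_i\le Z)$. Taking expectations and applying Lemma~\ref{lem-Psi} at $\bar b$ gives
\[
\psi_{j+1}-\psi_j\le\frac\Delta K+\sum_{i=1}^\Delta q_i\,\E r_i^{j+1}.
\]
The sum $\sum_{i\ge1}q_i$ is the expected number of points below $Z$ among $\Delta$ uniform points of $[0,K]$. It is therefore at most $\Delta\,\E Z^+/K=\kappa/K$. Summing over $j$ and using~\eqref{eq-push}, we get
\[
\psi_J\le K+\frac{J\Delta}K+\frac\kappa K\psi_J .
\]
Hence $\psi_J\le(J\Delta+K^2)/(K-\kappa)$. Since $\E M_{Jn}\le\psi_J-JK$, part 1 follows.

\emph{Part 2.}
By~\eqref{eq-block}, $\Psi(b^{j+1})+K\ge\Psi(b^j+z^{j+1})$. Jensen's inequality shows that $\psi_j$ is nondecreasing, and Lemma~\ref{lem-Psi} gives
\begin{equation}\label{eq-step}
\psi_{j+1}-\psi_j\ge\frac\Delta K\Big(1-\sqrt\pi\sum_i\E\big(g_i(b^j)+\sqrt2Z\big)^-\Big).
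\end{equation}
Let $h_k=y_k-y_{k+1}$. For $\mathcal G=\{n-1,n\}$ and $k\ge-\Delta$, we have $r_{k+n}=h_k^-$ and
\[
-r_{k+2n}\le h_{k+n}\le h_k+Z_{k+n}-Z_{k+n+1}+r_{k+n}.
\]
Consequently,
\[
(h_k+Z_{k+n}-Z_{k+n+1})^-\le r_{k+n}+r_{k+2n}.
\]
Take $k=jn-\Delta+i$. If $i<\Delta$, then $h_k=g_i(b^j)$, and $Z_{k+n},Z_{k+n+1}$ are independent of $b^j$. If $i=\Delta$, then $y_{k+1}\ge b^j_0+Z_{k+1}-K$, so $h_k\le g_\Delta(b^j)-Z_{k+1}$. In this case $Z_{k+1},Z_{k+n},Z_{k+n+1}$ and $b^j$ are independent, and Jensen's inequality removes $Z_{k+1}$. In both cases,
\[
\E\big(g_i(b^j)+\sqrt2Z\big)^-\le\E r_i^{j+1}+\E r_i^{j+2}.
\]
Summing~\eqref{eq-step} over $0\le j\le J-2$ and using~\eqref{eq-push}, we obtain
\[
\psi_J\ge\psi_{J-1}\ge\frac\Delta K\big(J-1-2\sqrt\pi\,n\psi_J\big).
\]
Hence $\psi_J\ge(J-1)\Delta/(K+2\sqrt\pi\,n\Delta)$. Since $\E M_{Jn}\ge\psi_J-(J+1)K$, part 2 follows. \hfill$\blacksquare$

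\mypar{Proof of Lemma~\ref{lem-low}}
We combine two standard tools, Gaussian interpolation~\cite{Tal} and the variational formula for relative entropy~\cite{BLM}. Let $\chi_k=1_{\{S_k=2\}}-\theta^\star$, and let $\E_S$ denote expectation over the states.

\emph{Step 1: A moment bound.}
The pair consisting of the state and the time elapsed in the current phase is a finite irreducible Markov chain. It is aperiodic, because it has cycles of lengths $2$ and $3$, and its stationary law gives state $2$ probability $\theta^\star$. Hence, for some $\lambda\in(0,1)$,
\[
|\E_S[\chi_k\mid S_1,\ldots,S_j]|\le C\lambda^{k-j}\qquad(k\ge j\ge1).
\]
For $x\in\mathbb R^t$, the mean of $\sum_kx_k\chi_k$ is thus at most $C\|x\|$. The $j$-th increment of its Doob martingale is at most $2C\sum_{k\ge j}\lambda^{k-j}|x_k|$ in absolute value. By Young's convolution inequality, the squares of these bounds sum to at most a constant times $\|x\|^2$. Hoeffding's lemma, applied to each increment, gives $\tau=\tau(p_1,p_2)>0$ such that
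\begin{equation}\label{eq-subg}
\log\E_S\,e^{\sum_kx_k\chi_k}\le\tau\|x\|^2+\tau\qquad\text{for all $t$ and $x$}.
\end{equation}

\emph{Step 2: Interpolation.}
For $u\in[0,1]$ let
\[
\Phi_u=\sum_{k\le t}\Big(\sqrt u\,\beta\chi_kZ_k-\frac{u\beta^2\chi_k^2}2-\bar a\beta\chi_k\Big),\qquad\varphi(u)=\E\log\E_S\,e^{\Phi_u}.
\]
Since $\mu_{S_k}/\sigma=\bar a+\beta\chi_k$, we have $\E\log L_t=-t\bar a^2/2+\varphi(1)$. By Jensen's inequality, $\varphi(0)\ge-\bar a\beta\sum_k\E_S\chi_k\ge-C\bar a\beta$.

Let $\langle\cdot\rangle$ denote the average under the law of the states tilted by $e^{\Phi_u}$. Gaussian integration by parts gives
\begin{equation}\label{eq-der}
\E[Z_k\langle\chi_k\rangle]=\sqrt u\,\beta\,\E\big[\langle\chi_k^2\rangle-\langle\chi_k\rangle^2\big],\qquad
\varphi'(u)=-\frac{\beta^2}2\,\E\sum_k\langle\chi_k\rangle^2 .
\end{equation}
The relative entropy of the tilted law with respect to the original one is
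\[
\mathcal D=\langle\Phi_u\rangle-\log\E_S\,e^{\Phi_u}\le\langle\Phi_u\rangle-\E_S\Phi_u .
\]
We have $|\chi_k|\le1$, and the variance of $\chi_k$ under any law is at most $1/4$. The first identity in~\eqref{eq-der} therefore yields $\E\mathcal D\le t(\beta^2+2\bar a\beta)$.

The variational formula and~\eqref{eq-subg} give $\sum_kx_k\langle\chi_k\rangle\le\mathcal D+\tau\|x\|^2+\tau$ for every $x$. Choosing $x_k=\langle\chi_k\rangle/(2\tau)$, we get $\sum_k\langle\chi_k\rangle^2\le4\tau(\mathcal D+\tau)$. Integrating the second identity in~\eqref{eq-der} now gives
\[
\varphi(1)\ge-C\bar a\beta-2\tau\beta^2\big(t(\beta^2+2\bar a\beta)+\tau\big).
\]
Dividing by $t$ and using~\eqref{eq-zeta} proves the lemma. \hfill$\blacksquare$

\end{document}
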